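\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Bin}{\mathrm{Bin}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Crossovers in Data-driven Newsvendor:\\ Sharp Limits on Predicting Which Distribution is Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In data-driven Newsvendor, one demand distribution can be harder to learn than another from few samples, yet easier from many.
Chen and Ma bound the regret of Sample Average Approximation (SAA) by how tightly demand clusters around the optimal order, and find in simulations that a clustering curve also predicts these crossovers.
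We determine how far this prediction can be made into a theorem.
We extend their rate to an inequality between two distributions and prove it tight: a distribution that is more clustered at every scale can have regret almost $1/\sqrt n$ where the other has regret $1/n$.
We then characterize crossovers.
Along sample sizes that SAA rounds in the same way, a set can be the set of crossovers if and only if its reciprocals are summable.
When regrets decay polynomially, the largest possible number of crossovers with relative margin $\eta$ up to sample size $N$ is asymptotically $\frac{2}{\pi^2}\log(1/\eta)\log N$.
Predicting regret to this accuracy takes as many continuous statistics.
Percentile regrets can cross far more often, on the order of $\eta^{-1}\log N$ times.
All of these crossover bounds are attained by distributions with identical clustering curves.

\textbf{Keywords}: Newsvendor, sample average approximation, learning curves, lower bounds
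\end{abstract}

\section{Introduction}

A newsvendor orders a quantity $a\ge0$ before seeing a demand $Z$ with CDF $F$.
For a known critical quantile $q\in(0,1)$, the expected loss is
$$L(a)=\bE\big[q\max\{Z-a,0\}+(1-q)\max\{a-Z,0\}\big],$$
which is minimized at $a^*=F^{-1}(q)$.
Given only $n$ independent samples, the SAA algorithm orders their empirical $q$-quantile $\hat a$.
We call $R_F(n)=\bE[L(\hat a)]-L(a^*)$ the \textit{regret curve} of $F$.

Most of the literature since \citet{levi2007} bounds this curve over a class of distributions.
A firm deciding which of two products most needs more data has a different question: is $R_F(n)$ larger than $R_G(n)$?
The answer can change with $n$.
We study where and how often it can change, and what one must know about $F$ and $G$ to predict it.

\subsection{Existing and New Results}

Our starting point is the following pair of notions from \citet{chenma}.

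\begin{definition}
For $\beta\in[0,\infty)$, a distribution $F$ is \textit{$\beta$-clustered} if there are $\gamma,\zeta>0$ such that $|F(a)-q|\ge(\gamma|a-a^*|)^{\beta+1}$ whenever $|a-a^*|\le\zeta$.
The \textit{clustering curve} of $F$ is $\Delta_F=\max\{\Delta_F^+,\Delta_F^-\}$, where
$$\Delta_F^+(\eps)=F^{-1}(\min\{q+\eps,1\})-a^*,\qquad \Delta_F^-(\eps)=a^*-F^{-1}(\max\{q-\eps,0\}).$$
\end{definition}

Chen and Ma prove that $\beta$-clustered distributions have $R_F(n)=O(n^{-\kappa})$, where
$$\kappa=\frac{\beta+2}{2\beta+2}\in\left(\tfrac12,1\right],$$
and that this is the minimax rate.
They also propose comparing regrets at sample size $n$ by comparing clustering curves at $\eps\approx1/\sqrt n$.
In their simulations this accounts for most crossovers, though they report some mismatches.
They leave the comparison as an empirical finding.
Table~\ref{tab} summarizes what we prove about it.
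Our counts of crossovers use a margin, so that negligible differences are ignored.

\begin{definition}
For $\eta\in(0,1)$, let $K_\eta(N)$ be the largest $K$ for which there are sample sizes $n_0<\dots<n_K\le N$ at which the inequalities
$$R_F(n)>(1+\eta)R_G(n)\qquad\text{and}\qquad R_G(n)>(1+\eta)R_F(n)$$
hold alternately, starting with either one.
We call these sample sizes \textit{witnesses}, and set $K_\eta(N)=0$ if there are none.
\end{definition}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|}
\hline
Quantity & Tight answer & Theorem\\ \hline
Largest $R_F(n)$ if $\Delta_F\le\Delta_G$, $G$ is $\beta$-clustered & order $n^{-1/2}R_G(n)^{1/(\beta+2)}$ & \ref{thm:size}\\ \hline
Possible sets of crossovers on a grid & those with summable reciprocals & \ref{thm:loc}\\ \hline
Most crossovers with margin $\eta$, expectation & $(\frac2{\pi^2}+o(1))\log(1/\eta)\log N$ & \ref{thm:count}\\ \hline
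Statistics needed for accuracy $1+\eta$ & $(\frac2{\pi^2}+o(1))\log(1/\eta)\log N$ & \ref{thm:stat}\\ \hline
Most crossovers with margin $\eta$, percentile & $\Theta(\eta^{-1}\log N)$ & \ref{thm:hp}\\ \hline
\end{tabular}
\caption{Each row has matching upper and lower bounds. Rows 1 and 3 concern regrets that decay at most polynomially. In rows 3--5, first $N\to\infty$ and then $\eta\to0$. Rows 4 and 5 refer to a family $\cF_\beta$ of distributions with one common clustering curve, which also attains rows 2 and 3.}
\label{tab}
\end{table}

The first row is the guarantee that ordered clustering curves do provide.
With $F=G$ it gives back the rate $n^{-\kappa}$.
However, it keeps $R_F(n)$ within a constant factor of $R_G(n)$ only when $G$ is about as hard as its class allows.
At every faster rate, the more clustered distribution can be polynomially harder.

The second row says, for example, that two regret curves can swap order exactly at the grid points indexed by perfect squares, but not exactly at those indexed by primes.
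The upper bounds in the second and third rows do not assume any clustering or smoothness.
The last row separates high-probability regret from expected regret, although the two have the same convergence rate.

\paragraph{Technical highlights.}
After normalization, a regret curve is a Laplace transform in the sample size.
This is exact along suitable arithmetic progressions, and holds approximately for all $n$ and $q$.
The exact form reduces the location of crossovers to a question about zeros of bounded analytic functions.
The approximate form extends analytically in $\log n$ to the strip $|\Im s|<\pi/2$, whose width determines the constant $2/\pi^2$.
The main difficulty in counting crossovers is that the margin is relative to regrets that can fall abruptly.
We charge the extra crossovers in each block of sample sizes to the drop in regret across that block, and these drops telescope.

\paragraph{High-level takeaway.}
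Clustering determines the worst-case rate, but by itself it does not determine which of two distributions is harder.
Distributions with the same clustering curve can cross, to leading order, as often as any pair with polynomially decaying regrets.
This contradicts no theorem of Chen and Ma.
It shows that the agreement in their simulations relies on further regularity of the distributions tested.

\subsection{Further Related Work}

\paragraph{Data-driven Newsvendor.}
\citet{levi2015} relate the accuracy of SAA to one statistic, the weighted mean spread.
\citet{lin2022} use a local lower bound on the density, and \citet{lyu2024} extend the clustered rates to convex costs.
\citet{besbes2023} compute the exact worst-case relative regret for every $n$ and show that it is not monotone.
Recent work treats censored data \citep{kumar2026} and risk aversion \citep{rieger2026}.
Exact integral formulas for SAA regret appear in \citet{lin2022} and \citet{besbes2023}, and ours is equivalent to theirs.
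We know of no earlier bound on how often two Newsvendor regret curves cross.

\paragraph{Learning curves.}
\citet{viering2023} survey the shapes of learning curves, including empirical evidence that they cross.
\citet{hutter2021} studies a model whose learning curves are mixtures of exponentials, and \citet{bousquet2021} classify rates for a fixed distribution.

\paragraph{Analytic tools.}
The summability condition in Theorem~\ref{thm:loc} is the one from M\"untz's theorem \citep[Ch.~15]{rudin}, and our infinite product follows an idea of \citet{luxemburg1971}.
The constant $2/\pi^2$ corresponds to the known resolution limit of Laplace inversion \citep{mcwhirter1978,epstein2008}.
See \citet{gao2010} and \citet{brown2024} on the entropy and extrapolation of Laplace transforms.
We also use the change of variable of \citet{kosloff1993} and the Borsuk--Ulam argument of \citet{devore1989}.

\section{Preliminaries}

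All distributions are on $[0,\infty)$ and have finite mean.
We write
$$\sigma^2=q(1-q),\qquad \eps_0=\tfrac12\min\{q,1-q\},\qquad \alpha=\tfrac1{\beta+1}=2\kappa-1,\qquad T=\log(1/\eta).$$
The letters $c,C$ denote positive constants that do not depend on $n$, $N$ or $\eta$.

Let $Q_F(u)=F^{-1}(u)=\inf\{a:F(a)\ge u\}$ for $u\in(0,1)$, extended to $0$ and $1$ by limits.
The regret from ordering the $u$-quantile is
\begin{equation}\label{eq:rho}
\rho_F(u)=\int_{a^*}^{Q_F(u)}(F(z)-q)\,dz=\int_q^u\big(Q_F(u)-Q_F(v)\big)\,dv .
\end{equation}
It is nonnegative and grows as $u$ moves away from $q$.
The map $Q_F\mapsto\rho_F$ is linear, with norm at most $2$ on $L^1(0,1)$.
If $Q_F(u)=\int_0^up(v)\,dv$, then $\rho_F(u)=\int_q^u(v-q)p(v)\,dv$.

SAA orders the $\lceil qn\rceil$-th smallest sample.
Hence
\begin{equation}\label{eq:beta}
R_F(n)=\bE[\rho_F(U_n)],\qquad U_n\text{ has density } w_n(u)\propto u^{\lceil qn\rceil-1}(1-u)^{n-\lceil qn\rceil}.
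\end{equation}
In particular, a jump of size $m$ in $Q_F$ at a level $v\ne q$ contributes
\begin{equation}\label{eq:jump}
m\,|v-q|\,\pi_n(v),\qquad \pi_n(v)=\begin{cases}\Pr[U_n\le v]=\Pr[\Bin(n,v)\ge qn],&v<q,\\ \Pr[U_n>v]=\Pr[\Bin(n,v)<qn],&v>q.\end{cases}
\end{equation}

\paragraph{Normal approximation.}
For complex $z$ with $\Re z>0$, define the analytic function
$$S_F(z)=\sqrt{\frac{z}{2\pi\sigma^2}}\int_{-\eps_0}^{\eps_0}\rho_F(q+x)\,e^{-zx^2/(2\sigma^2)}\,dx .$$

\begin{lemma}\label{lem:normal}
There is a constant $C$ depending only on $q$ such that, for all $F$ and all $n\ge C$,
$$|R_F(n)-S_F(n)|\le Cn^{-1/5}S_F(n)+C\|\rho_F\|_1\,e^{-n^{1/5}}.$$
Moreover, $\sqrt n(U_n-q)/\sigma$ converges to a standard normal in total variation.
\end{lemma}

\begin{proof}
Stirling's formula gives $w_n(q)=\sqrt{n/(2\pi\sigma^2)}\,(1+O(1/n))$.
For $|x|\le\eps_0$, a Taylor expansion gives
$$\log\frac{w_n(q+x)}{w_n(q)}=-\frac{nx^2}{2\sigma^2}+O(|x|+n|x|^3).$$
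So for $|x|\le n^{-2/5}$, the ratio of $w_n(q+x)$ to the $N(0,\sigma^2/n)$ density is $1+O(n^{-1/5})$.
Both densities are log-concave, and $1/(2\sigma^2)\ge2$.
Outside that interval, both are therefore at most $C\sqrt n\,e^{-2n^{1/5}}=O(e^{-n^{1/5}})$.
Both claims follow by integration.
\end{proof}

\paragraph{Verifying clustering.}
If $\Delta_F(\eps)\le C\eps^\alpha$ for all $\eps\in(0,\eps_0]$, then $F$ is $\beta$-clustered with $\gamma=1/C$ and $\zeta=C\eps_0^\alpha$.
Indeed, $|F(a)-q|<\eps\le\eps_0$ implies $Q_F(q-\eps)\le a<Q_F(q+\eps)$, so $|a-a^*|\le C\eps^\alpha$, and we can let $\eps\downarrow|F(a)-q|$.
If $|F(a)-q|\ge\eps_0$, the required inequality follows from the choice of $\zeta$.

\paragraph{A family with one clustering curve.}
Let $\cF_\beta$ consist of the distributions with $Q_F(u)=\int_0^up(v)\,dv$, where $p$ is measurable and
\begin{equation}\label{eq:family}
p(u)=\frac{(u-q)^{\alpha-1}}{1-u}\quad\text{for }u>q,\qquad 0<p(u)\le\frac{(q-u)^{\alpha-1}}{1-q}\quad\text{for }u<q.
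\end{equation}
These distributions are continuous, and their means $\int_0^1(1-u)p(u)\,du$ are uniformly bounded.
The family $\cF_0$ contains Exponential$(1)$.

For $\eps<1-q$ we have $\Delta_F^-(\eps)\le\frac{\eps^\alpha}{\alpha(1-q)}\le\Delta_F^+(\eps)$, and for $\eps\ge1-q$ we have $\Delta_F^+(\eps)=\infty$.
Thus \textit{all members of $\cF_\beta$ have the same clustering curve}, and all are $\beta$-clustered.
Also, $\rho_F(q+x)\le C|x|^{2\kappa}$ for $|x|\le\eps_0$, and
\begin{equation}\label{eq:right}
\rho_F(q+x)=\frac{x^{2\kappa}}{2\kappa(1-q)}\,(1+O(x))\qquad\text{as }x\downarrow0.
\end{equation}
By Lemma~\ref{lem:normal}, uniformly over $\cF_\beta$,
\begin{equation}\label{eq:uniform}
R_F(n)=\Theta(n^{-\kappa}),\qquad R_F(n)-S_F(n)=o(n^{-\kappa}).
\end{equation}

\section{Size of Reversals}

We first ask how much harder $F$ can be than $G$ when its clustering curve lies below that of $G$.

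\begin{theorem}\label{thm:size}
Fix $q\in(0,1)$ and $\beta\in[0,\infty)$.

(a) If $G$ is $\beta$-clustered and $\Delta_F\le\Delta_G$, then
$$R_F(n)=O\Big(n^{-1/2}\big(R_G(n)+e^{-n^{1/5}}\big)^{\frac1{\beta+2}}\Big).$$

(b) For every $r>\kappa$, there are $\beta$-clustered distributions $F,G$ on $[0,1]$ and sample sizes $n_j\to\infty$ such that $\Delta_F^+(\eps)<\Delta_G^+(\eps)$ and $\Delta_F^-(\eps)<\Delta_G^-(\eps)$ for all $\eps>0$, while
$$R_G(n_j)=\Theta\big(n_j^{-r}\big),\qquad R_F(n_j)=\Theta\Big(n_j^{-\frac12-\frac r{\beta+2}}\Big).$$
Moreover, every algorithm using $n_j$ samples has expected regret $\Omega(n_j^{-1/2-r/(\beta+2)})$ on some distribution whose clustering curve lies below $\Delta_G$.
\end{theorem}

For example, $\beta=2$ and $r=1$ give regret $1/n$ on $G$ and $n^{-3/4}$ on the more clustered $F$.
As $\beta$ grows, the two regrets approach opposite ends of the spectrum between $1/n$ and $1/\sqrt n$.
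Both one-sided curves are ordered here, so the reversal is not caused by the maximum in the definition of $\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\textbf{Upper bound.}
We start from a calibration inequality of the kind in \citet{steinwart2011}.
Integrating the clustering condition shows that, under $G$, an action at distance $D$ from $a^*$ has regret at least $\gamma^{\beta+1}\min\{D,\zeta\}^{\beta+2}/(\beta+2)$.
Since $\Delta_G(\eps_0)<\infty$, it follows that
$$\Delta_G(x)^{\beta+2}\le C\big(\rho_G(q+x)+\rho_G(q-x)\big)\qquad\text{for }0<x\le\eps_0.$$
By~\eqref{eq:rho}, $\rho_F(q+x)\le|x|\Delta_F(|x|)\le|x|\Delta_G(|x|)$.
Let $X\sim N(0,\sigma^2/n)$, and let $Y=\Delta_G(|X|)$ if $|X|\le\eps_0$ and $Y=0$ otherwise.
Cauchy--Schwarz, Jensen's inequality and the symmetry of $X$ give
$$S_F(n)\le\bE[|X|Y]\le\frac{\sigma}{\sqrt n}\big(\bE[Y^{\beta+2}]\big)^{\frac1{\beta+2}}\le\frac\sigma{\sqrt n}\big(2CS_G(n)\big)^{\frac1{\beta+2}}.$$
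Applying Lemma~\ref{lem:normal} to $F$ and to $G$ proves (a).

\medskip\noindent\textbf{Constructing the distributions.}
Let $n_{j+1}=2^{n_j}$ and
$$m_j=n_j^{-r/(\beta+2)},\qquad x_j=m_j^{\beta+1},\qquad y_j=\frac{\sigma}{2\sqrt{n_j}}.$$
Since $r>\kappa$, we can take $n_1$ so large that $m_1\le1/4$, $m_{j+1}\le m_j/2$ and $x_j<y_j<\eps_0$ for all $j$.
Define
$$Q_G(u)=\sum_jm_j\big(\bI[u>q-x_j]+\bI[u>q+x_j]\big),\quad Q_F(u)=\sum_j\frac{m_j}2\big(\bI[u>q-y_j]+\bI[u>q+y_j]\big).$$
These are quantile functions with values in $[0,1]$.
For every $\eps>0$,
$$0<\Delta_G^\pm(\eps)\le\sum_{j:x_j\le\eps}m_j\le2\eps^\alpha,\qquad \Delta_F^\pm(\eps)\le\tfrac12\Delta_G^\pm(\eps).$$
So both distributions are $\beta$-clustered, and their curves are ordered as claimed.

\medskip\noindent\textbf{Computing the regrets.}
We apply~\eqref{eq:jump} to $G$ with $n=n_j$.
By Lemma~\ref{lem:normal}, $\pi_{n_j}(v)\ge c$ whenever $0<|v-q|\le y_j$.
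The jumps of index $j$ therefore contribute $\Theta(m_jx_j)$.
Those of larger index contribute at most $2m_jx_j$.
By Hoeffding's inequality, those of smaller index contribute at most $\exp(-2n_jx_{j-1}^2)$.
This is smaller than any power of $1/n_j$, because $x_{j-1}$ is a fixed negative power of $\log_2n_j$.
Hence $R_G(n_j)=\Theta(m_jx_j)=\Theta(n_j^{-r})$.
The same argument gives $R_F(n_j)=\Theta(m_jy_j)$.

\medskip\noindent\textbf{Extending to any algorithm.}
Consider the two distributions with quantile functions $\frac{m_j}2\bI[u>q\pm y_j]$.
Their clustering curves lie below $\Delta_G$, and the regrets of any action under the two sum to at least $m_jy_j/2$.
Each has Kullback--Leibler divergence at most $y_j^2/\sigma^2=1/(4n_j)$ from the distribution with quantile function $\frac{m_j}2\bI[u>q]$.
By Pinsker's inequality and the triangle inequality, the two laws of $n_j$ samples are within total variation distance $1/\sqrt2$.
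The two expected regrets of any algorithm thus sum to at least $(1-1/\sqrt2)m_jy_j/2$.
\end{proof}

\section{Locations of Crossovers}\label{sec:loc}

We next determine where regret curves can cross.
The rounding in $\lceil qn\rceil$ can by itself cause a crossover at every step.
For example, take $q=1/2$, $F=\mathrm{Ber}(0.6)$ and $G=1.2\cdot\mathrm{Ber}(0.4)$, and let $B\sim\Bin(n,0.4)$.
By~\eqref{eq:jump},
$$R_F(n)=0.1\Pr[B\ge n/2],\qquad R_G(n)=0.12\Pr[B>n/2].$$
So $R_G=1.2R_F$ for odd $n$.
For even $n$ we have $R_G\le0.8R_F$, since $\Pr[B=i+1]\le\frac23\Pr[B=i]$ for $i\ge n/2$.

To remove this effect, we let $q$ be rational and consider a \textit{grid} $n_m=n_0+dm$, $m\ge0$, where $n_0$, $d$ and $qd$ are positive integers.
The sample sizes $1,6,11,\ldots$ that \citet{chenma} simulate for $q=0.4$ form such a grid.
The \textit{pattern} of a pair $(F,G)$ is the sequence $s_m=\operatorname{sign}(R_G(n_m)-R_F(n_m))$.

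\begin{theorem}\label{thm:loc}
Fix a rational $q\in(0,1)$, a grid, and a sequence $(s_m)_{m\ge0}$ in $\{-1,0,1\}$ that is not identically zero.
It is the pattern of some pair of distributions if and only if
\begin{equation}\label{eq:muntz}
\sum_{m\ge1:\ s_{m-1}s_m\le0}\frac1m<\infty.
\end{equation}
In that case, the pair can be chosen in $\cF_\beta$ for any $\beta\in[0,\infty)$.
For $\beta=0$, one can take $F$ to be Exponential$(1)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
Let $\phi(u)=d\big(q\log\frac qu+(1-q)\log\frac{1-q}{1-u}\big)\ge0$.
Since $\lceil qn_m\rceil=\lceil qn_0\rceil+qdm$, the density $w_{n_m}$ is proportional to $w_{n_0}e^{-m\phi}$.
By~\eqref{eq:beta}, the pattern of $(F,G)$ is the sign of $D(m)$, where
\begin{equation}\label{eq:D}
D(z)=\int_0^1\big(\rho_G(u)-\rho_F(u)\big)\,w_{n_0}(u)\,e^{-z\phi(u)}\,du.
\end{equation}

\noindent\textbf{Necessity.}
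The function $D$ is bounded and continuous on $\Re z\ge0$, analytic on $\Re z>0$, and not identically zero.
The real zeros $\lambda\ge1$ of any such function satisfy the Blaschke condition $\sum1/\lambda<\infty$ \citep[Thm.~15.23, transferred to the half-plane]{rudin}.
Each index $m$ in~\eqref{eq:muntz} gives a zero in $[m-1,m]$, and each zero arises from at most two indices.
This proves~\eqref{eq:muntz}.

\medskip\noindent\textbf{Constructing a transform with the given signs.}
Conversely, assume~\eqref{eq:muntz}.
Let $\tilde s$ be $s$ with its zeros replaced by $+1$.
Form a list $(\lambda_j)$ containing $m+\frac12$ once whenever $\tilde s_{m-1}\ne\tilde s_m$, and $m+1$ twice whenever $s_m=0$.
Then $\sum_j1/\lambda_j<\infty$.
Consider the entire function
$$E(z)=(1-z)\,\frac{1-e^{-4z}}{4z}.$$
It has $E(0)=1$, and for $x>0$ the sign of $E(x)$ is that of $1-x$.
For real $y$,
\begin{equation}\label{eq:E}
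|E(iy)|^2=\frac{\sin^2y}{y^2}\cos^2y+\sin^2y\cos^2y\le\cos^2y+\sin^2y=1.
\end{equation}

Take a smooth nonzero $g_0\ge0$ supported in $[1,2]$.
Obtain $g_j$ from $g_{j-1}$ by convolving with the uniform density on $[0,4/\lambda_j]$ and then applying $1-\lambda_j^{-1}\frac d{dt}$.
Every $g_j$ is supported in $[1,2+4\sum_i1/\lambda_i]$.
The Laplace transforms $\hat g_j(z)=\int g_j(t)e^{-zt}dt$ satisfy $\hat g_j(z)=E(z/\lambda_j)\hat g_{j-1}(z)$.

The product $\prod_jE(z/\lambda_j)$ converges locally uniformly, and vanishes only where a factor does.
By~\eqref{eq:E}, $|\hat g_j(iy)|\le|\hat g_0(iy)|$, which decays faster than any power of $1/|y|$.
By Fourier inversion and dominated convergence, the $g_j$ and all their derivatives converge uniformly.
(If the list is finite, the construction simply stops.)
Let $g$ be $\tilde s_0$ times the limit.
Then $g$ is smooth with compact support in $(0,\infty)$, and
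$$\hat g(z)=\tilde s_0\,\hat g_0(z)\prod_jE(z/\lambda_j).$$
By the choice of the $\lambda_j$, the sign of $\hat g(m+1)$ is $s_m$ for all $m\ge0$.

\medskip\noindent\textbf{Constructing the distributions.}
The function $\phi$ is a diffeomorphism from $(0,q)$ onto $(0,\infty)$.
Set
$$h(u)=g(\phi(u))\,e^{-\phi(u)}\,|\phi'(u)|/w_{n_0}(u)\quad\text{for }u<q,\qquad h(u)=0\quad\text{for }u\ge q.$$
This is smooth with compact support in $(0,q)$.
Let $F\in\cF_\beta$ have $p(u)=|u-q|^{\alpha-1}/(1-u)$ on both sides of $q$, and let $G$ have $p(u)+\tau h'(u)/(u-q)$ in its place.
Both inequalities in~\eqref{eq:family} are strict for $p$ on the support of $h$, so $G\in\cF_\beta$ for small $\tau>0$.
Finally $\rho_G-\rho_F=\tau h$, and substituting $t=\phi(u)$ in~\eqref{eq:D} gives $D(m)=\tau\hat g(m+1)$.
\end{proof}

\paragraph{A curve that does control crossovers.}
Define
$$\Phi_F(t)=\sum_{u:\ \phi(u)=t}\rho_F(u)\,w_{n_0}(u)/|\phi'(u)|\qquad(t>0),$$
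a weighted sum of the regrets at one quantile on each side of $q$.
By~\eqref{eq:D}, $D$ is the Laplace transform of $\Phi_G-\Phi_F$.
The Laplace transform of a nonzero integrable function has no more positive zeros than the function has sign changes \citep[Part~V, Ch.~1]{polya}.
So on the grid, the regret curves reverse order at most as often as $\Phi_F$ and $\Phi_G$ do.

\section{Number of Crossovers in Expectation}

The differences in regret constructed in Theorem~\ref{thm:loc} are exponentially small.
We now count crossovers with a fixed margin $\eta$, over all sample sizes and for any $q$.
Recall that $T=\log(1/\eta)$.

\begin{theorem}\label{thm:count}
Fix $q\in(0,1)$ and $\beta\in[0,\infty)$, and let $\eta$ be sufficiently small.

(a) If $F,G$ are any distributions with $R_F(n)+R_G(n)=\Omega(n^{-A})$ for some $A>0$, then
$$\limsup_{N\to\infty}\frac{K_\eta(N)}{\log N}\le\frac2{\pi^2}T+C(A+1)\sqrt T,$$
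where $C$ is an absolute constant.

(b) There are $F,G\in\cF_\beta$ with
$$\liminf_{N\to\infty}\frac{K_\eta(N)}{\log N}\ge\frac2{\pi^2}\big(T-\sqrt T\big).$$
\end{theorem}

Taking $A=1$ covers all regrets between $1/n$ and $1/\sqrt n$.
Some lower bound on the regrets is needed, as the Bernoulli example in Section~\ref{sec:loc} shows.
Each part rests on a lemma that we will reuse in Section~\ref{sec:stat}.

For part (a), let $\ell=\sqrt T$, $\theta=\frac\pi2-\frac1\ell$ and $b=\pi\theta/\ell$, so that
\begin{equation}\label{eq:b}
b(\ell-\pi)=\frac{\pi^2}2\big(1-O(1/\ell)\big).
\end{equation}
Define a rectangle, an interval, and an increasing function on that interval by
$$W=\{s:|\Re s|\le\tfrac\ell2,\ |\Im s|\le\theta\},\qquad I=\big[-\tfrac{\ell-\pi}2,\tfrac{\ell-\pi}2\big],\qquad \xi(s)=\cosh(b)\sin(\pi s/\ell).$$

\begin{lemma}\label{lem:approx}
Let $\ell\ge4$, and let $f$ be analytic near $W$ and real on the real axis.
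For each integer $k\ge0$ there is a real polynomial $\Pi_kf$ of degree at most $k$ such that
$$|f(s)-(\Pi_kf)(\xi(s))|\le\ell\, e^{-bk}\max_W|f|\qquad\text{for all }s\in I.$$
Its coefficients are linear in $f$ and continuous in the norm $\max_W|f|$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the open ellipse with foci $\pm1$ and semi-axes $\cosh b,\sinh b$.
If a function is analytic and bounded by $B$ on $\mathcal E$, then its Chebyshev series truncated at degree $k$ has error at most $2Be^{-bk}/(e^b-1)$ on $[-1,1]$ \citep[Thm.~8.2]{trefethen}.

For $x\in\mathcal E$, the point $x/\cosh b$ lies in the unit disc, where $\arcsin$ is analytic with real part in $(-\frac\pi2,\frac\pi2)$.
This point also lies in $\mathcal E$.
The sine maps the line of imaginary part $y$ onto the ellipse with semi-axes $\cosh y,|\sinh y|$, so $|\Im\arcsin(x/\cosh b)|<b$.
Thus $x\mapsto\frac\ell\pi\arcsin(x/\cosh b)$ maps $\mathcal E$ into $W$, and it inverts $\xi$.
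We apply the cited bound to the composition of $f$ with this map.

It remains to note that $2/(e^b-1)\le2/b\le\ell$, and that on $I$ we have
$|\xi|\le\cosh b\,\cos\frac{\pi^2}{2\ell}\le\cosh b\,\cos b\le1$.
\end{proof}

For part (b), let $P(s)=\sum_\omega a_\omega e^{i\omega s}$ be a real periodic trigonometric polynomial with $\|P\|_\infty\le1$.
Let $F_P$ be the member of $\cF_\beta$ with
$$p(q-x)=\frac{x^{\alpha-1}}{1-q}\cdot\frac{2+P(\log(2\sigma^2/x^2))}3\qquad(0<x<q).$$
Define
$$M(\omega)=\frac{\Gamma(\kappa+\frac12-i\omega)}{\kappa-i\omega},\qquad \cM P(s)=\sum_\omega a_\omega M(\omega)e^{i\omega s},\qquad \omega_\eta=\frac2\pi\big(T-\sqrt T\big).$$
The function $\cM P$ is real, because $M(-\omega)=\overline{M(\omega)}$.

\begin{lemma}\label{lem:sep}
For sufficiently small $\eta$, there is an integer $n_\eta$ with the following property.
Suppose that $\|P\|_\infty=1$, that all frequencies of $P$ lie in $[-\omega_\eta,\omega_\eta]$, and that $\cM P(s)=\|\cM P\|_\infty$ at some $s\ge\log n_\eta$.
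Then $n=\lfloor e^s\rfloor$ satisfies $R_{F_P}(n)>(1+\eta)R_{F_{-P}}(n)$.
\end{lemma}

\begin{proof}
\textbf{Computing the regret.}
Write $t(x)=x^2/(2\sigma^2)$, so that the frequency $\omega$ enters $p(q-x)$ as $t(x)^{-i\omega}$.
Direct integration gives
\begin{align}
\int_0^x\frac{v^\alpha\,t(v)^{-i\omega}}{1-q}\,dv&=\frac{(2\sigma^2)^\kappa}{2(1-q)}\cdot\frac{t(x)^{\kappa-i\omega}}{\kappa-i\omega},\label{eq:mode}\\
\sqrt{\frac n{2\pi\sigma^2}}\int_0^\infty t(x)^{\kappa-i\omega}e^{-nt(x)}\,dx&=\frac{\Gamma(\kappa+\frac12-i\omega)}{2\sqrt\pi}\,n^{-\kappa+i\omega}.\nonumber
\end{align}
The formula for $\rho_{F_P}(q-x)$ extends to all $x>0$ and is at most $Cx^{2\kappa}$ there.
Extending the integral in $S_{F_P}(n)$ beyond $\eps_0$ thus causes an exponentially small error, uniformly in $P$.
By~\eqref{eq:right}, the side $u>q$ contributes the term with $\omega=0$ once more, up to a factor $1+o(1)$.
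With~\eqref{eq:uniform}, we obtain
\begin{equation}\label{eq:asym}
n^\kappa R_{F_P}(n)=\frac{(2\sigma^2)^\kappa}{12\sqrt\pi(1-q)}\Big(5M(0)+\cM P(\log n)+o(1)\Big),
\end{equation}
uniformly over $\|P\|_\infty\le1$.
Since $0<M(0)\le2$, it suffices to prove that $\cM P(\log n)\ge6\eta$ and to take $n_\eta$ large.

\medskip\noindent\textbf{Lower-bounding the oscillation.}
The function $1/M$ is entire.
Stirling's formula gives $|1/M(\omega)|\le C(1+|\omega|)^2e^{\pi|\omega|/2}$ for $|\Im\omega|\le1$.
By Cauchy's estimate, its derivative satisfies a bound of the same form on the real line.

Let $\chi$ be the trapezoid that equals $1$ on $[-\omega_\eta,\omega_\eta]$ and vanishes outside $[-\omega_\eta-1,\omega_\eta+1]$.
Let $J$ be the inverse Fourier transform of $\chi/M$.
By Cauchy--Schwarz and Plancherel,
$$\|J\|_1\le C\big(\|\chi/M\|_2+\|(\chi/M)'\|_2\big)\le C\omega_\eta^3e^{\pi\omega_\eta/2}\le CT^3e^{-\sqrt T}/\eta.$$
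Comparing frequencies shows that $P=J*\cM P$.
Hence $\|\cM P\|_\infty\ge1/\|J\|_1\ge12\eta$ for small $\eta$.

Bernstein's inequality for trigonometric polynomials gives $\|(\cM P)'\|_\infty\le\omega_\eta\|\cM P\|_\infty$.
We have $|s-\log n|\le1/n_\eta$, so taking $n_\eta\ge2\omega_\eta$ ensures that $\cM P(\log n)\ge\frac12\|\cM P\|_\infty\ge6\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\textbf{Passing to analytic functions.}
For (a), let
$$D(z)=z^{-1/2}\big(S_G(z)-S_F(z)\big),\qquad\Psi(z)=z^{-1/2}\big(S_G(z)+S_F(z)\big).$$
Then $|D(z)|\le\Psi(\Re z)$, and $\Psi$ is bounded and nonincreasing on $(0,\infty)$.
By the hypothesis and Lemma~\ref{lem:normal}, both $R_F-S_F$ and $R_G-S_G$ are $o(S_F+S_G)$.
So $\psi(s)=\log\Psi(e^s)$ is nonincreasing and bounded above, with
\begin{equation}\label{eq:psi}
\psi(s)\ge-(A+\tfrac12)s-O(1)\qquad\text{as }s\to\infty.
\end{equation}
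A witness $n$ satisfies $|R_G(n)-R_F(n)|\ge\frac\eta3(R_G(n)+R_F(n))$.
If $n$ exceeds a threshold independent of $N$, it follows that $D(n)$ has the sign of $R_G(n)-R_F(n)$ and that $|D(n)|\ge\frac\eta4\Psi(n)$.
We discard the $O(1)$ witnesses below this threshold.

\medskip\noindent\textbf{Counting within one block.}
Let $t_j=j(\ell-\pi)$.
The blocks $t_j+I$ for $0\le j\le j_N=\lceil\log N/(\ell-\pi)\rceil$ cover $[0,\log N]$.
Let $f_j(s)=D(e^{t_j+s})$.
For $s\in W$ and large $\ell$,
$$\Re e^{t_j+s}\ge e^{t_j-\ell/2}\sin(1/\ell)\ge e^{t_{j-1}},\qquad\text{so}\qquad\max_W|f_j|\le e^{\psi(t_{j-1})}.$$
A witness $n$ with $\log n$ in block $j$ satisfies $|D(n)|\ge\frac\eta4e^{\psi(t_{j+1})}$.
Put
$$d_j=\psi(t_{j-1})-\psi(t_{j+1}),\qquad k_j=\left\lfloor\frac{T+d_j+\log(4\ell)}b\right\rfloor+1.$$
With degree $k_j$, the error in Lemma~\ref{lem:approx} is less than $\frac\eta4e^{\psi(t_{j+1})}$.
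The polynomial $\Pi_{k_j}f_j$ therefore alternates in sign at the points corresponding to these witnesses.
So block $j$ contains at most $k_j+1$ witnesses.

\medskip\noindent\textbf{Summing over blocks.}
The $d_j$ telescope, and~\eqref{eq:psi} gives $\sum_{j=0}^{j_N}d_j\le(2A+1)\log N+O(1)$.
Hence
$$\limsup_{N\to\infty}\frac{K_\eta(N)}{\log N}\le\frac{T+\log(4\ell)}{b(\ell-\pi)}+\frac2{\ell-\pi}+\frac{2A+1}b.$$
Part (a) now follows from~\eqref{eq:b} and $\ell=\sqrt T$.

\medskip\noindent\textbf{Attaining the bound.}
Take $P(s)=\cos(\omega_\eta s)$, $F=F_P$ and $G=F_{-P}$.
Then $\cM P$ is a sinusoid whose maxima and minima alternate at distance $\pi/\omega_\eta$.
Within $[\log n_\eta,\log N]$, apply Lemma~\ref{lem:sep} to $P$ at the maxima and to $-P$ at the minima.
This gives $K_\eta(N)\ge\frac{\omega_\eta}\pi\log N-O(1)$, which is (b).
\end{proof}

\section{Lower Bound for Any Predictor}\label{sec:stat}

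One might try to improve on the clustering curve by recording further statistics, such as moments or averages of quantiles.
We now determine how many are needed.

Give $\cF_\beta$ the Wasserstein distance $\|Q_F-Q_G\|_1$.
Let $k_\eta(N)$ be the smallest $k$ for which there is a continuous map $\Sigma:\cF_\beta\to\mathbb R^k$ such that
\begin{equation}\label{eq:summary}
\Sigma(F)=\Sigma(G)\quad\Longrightarrow\quad R_F(n)\le(1+\eta)R_G(n)\ \text{ for all }n\le N.
\end{equation}
Continuity rules out encoding a whole distribution in the digits of one number.
The statistics may be nonlinear and may depend on $q,\beta,\eta,N$.
The entire clustering curve is available at no cost, since it is the same throughout $\cF_\beta$.

\begin{theorem}\label{thm:stat}
Fix $q\in(0,1)$ and $\beta\in[0,\infty)$.
For sufficiently small $\eta$,
$$\frac2{\pi^2}\big(T-\sqrt T\big)\le\liminf_{N\to\infty}\frac{k_\eta(N)}{\log N}\le\limsup_{N\to\infty}\frac{k_\eta(N)}{\log N}\le\frac2{\pi^2}T+C\sqrt T.$$
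\end{theorem}

In particular, no fixed number of continuous parameters added to $(\beta,\gamma,\zeta)$ determines regret within a factor $1+\eta$ at all sample sizes.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
\textbf{Lower bound.}
Let $V$ be the space of real trigonometric polynomials with period $\log(N/n_\eta)$ and frequencies in $[-\omega_\eta,\omega_\eta]$.
Then
$$\dim V=2\left\lfloor\frac{\omega_\eta\log(N/n_\eta)}{2\pi}\right\rfloor+1\ge\frac{\omega_\eta}\pi\log N-O(1).$$
Suppose that $\Sigma$ satisfies~\eqref{eq:summary} with $k<\dim V$.
The map $P\mapsto\Sigma(F_P)$ is continuous on the sphere $\{P\in V:\|P\|_\infty=1\}$.
By the Borsuk--Ulam theorem, $\Sigma(F_P)=\Sigma(F_{-P})$ for some $P$ on this sphere.
By periodicity, $|\cM P|$ attains its maximum in $[\log n_\eta,\log N]$.
Replacing $P$ by $-P$ if necessary, we may assume that $\cM P$ is positive at that point.
Lemma~\ref{lem:sep} then contradicts~\eqref{eq:summary}.

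\medskip\noindent\textbf{Upper bound.}
Use the blocks from the proof of Theorem~\ref{thm:count}, and let $f_j^F(s)=z^\kappa S_F(z)$ with $z=e^{t_j+s}$.
Since $\rho_F(q+x)\le C|x|^{2\kappa}$, we have on $W$ that
$$|f_j^F(s)|\le C\big(|z|/\Re z\big)^{\kappa+1/2}\le C\ell^2,$$
uniformly in $j$ and $F\in\cF_\beta$.
Put $k=\lceil(T+\ell)/b\rceil$.
Let $\Sigma(F)$ list the coefficients of $\Pi_kf_j^F$ for $0\le j\le j_N$, together with $R_F(n)$ for all $n$ below a threshold $n_\eta'$.
These numbers are continuous in $\rho_F\in L^1$, and hence in the Wasserstein distance.

If $\Sigma(F)=\Sigma(G)$, then Lemma~\ref{lem:approx} gives $n^\kappa|S_F(n)-S_G(n)|\le2C\ell^3e^{-\ell}\eta$ for all $n\le N$.
The factor $\ell^3e^{-\ell}$ tends to $0$ with $\eta$.
So by~\eqref{eq:uniform}, property~\eqref{eq:summary} holds for small $\eta$ and a threshold $n_\eta'$ independent of $N$.
The number of statistics is at most $n_\eta'+(j_N+1)(k+1)$, and~\eqref{eq:b} gives the stated bound.
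\end{proof}

\section{Number of High-probability Crossovers}

Let $H_F(n)=\inf\{h:\Pr[\rho_F(U_n)>h]\le\delta\}$ be the $(1-\delta)$-quantile of the regret of SAA.
Define $K_\eta^\delta(N)$ like $K_\eta(N)$, with $H$ in place of $R$.
\citet{chenma} observe some crossovers at the 95th percentile that are absent in expectation.
We show that the possible number grows like $1/\eta$ rather than $\log(1/\eta)$.

\begin{theorem}\label{thm:hp}
Fix $q\in(0,1)$, $\beta\in[0,\infty)$ and $\delta\in(0,1/2)$.
There is $c>0$ such that, for sufficiently small $\eta$, every pair in $\cF_\beta$ has $\limsup_NK_\eta^\delta(N)/\log N\le4/\eta$, and some pair in $\cF_\beta$ has $\liminf_NK_\eta^\delta(N)/\log N\ge c/\eta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Let $X$ be standard normal and $c_1=\sigma^{2\kappa}/(2\kappa(1-q))$.
By~\eqref{eq:right}, locally uniformly in $z\ge0$,
\begin{equation}\label{eq:hpright}
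n^\kappa\rho_F(q+\sigma z/\sqrt n)\to c_1z^{2\kappa}.
\end{equation}
Fix $z_-,z_+>0$, and consider the two values $\rho_F(q-\sigma z_-/\sqrt n)$ and $\rho_F(q+\sigma z_+/\sqrt n)$.
Lemma~\ref{lem:normal} and the monotonicity of $\rho_F$ on each side of $q$ give the following for large $n$.
\begin{itemize}
\item[(i)] If $\Pr[X>z_-]+\Pr[X>z_+]>\delta$, then $H_F(n)$ is at least the smaller value.
\item[(ii)] If $\Pr[X>z_-]+\Pr[X>z_+]<\delta$, then $H_F(n)$ is at most the larger value.
\end{itemize}
By (ii), $H_F(n)=O(n^{-\kappa})$.
Since $\delta<1/2$, some $z>0$ has $\Pr[X>z]>\delta$, and then~\eqref{eq:hpright} gives $H_F(n)=\Omega(n^{-\kappa})$.

\medskip\noindent\textbf{Upper bound.}
Set $\rho_F=\infty$ outside $(0,1)$, and let $\tau_n(h)=\Pr[\rho_F(q+\sigma X/\sqrt n)>h]$.
This is nonincreasing in $n$, and it differs from $\Pr[\rho_F(U_n)>h]$ by $o(1)$ uniformly in $h$.
Take $h=H_F(n)=\Theta(n^{-\kappa})$.
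By~\eqref{eq:hpright}, there is $c_\eta>0$ such that for large $n$ and all $n'\ge n$,
$$\tau_{n'}\big((1+\tfrac\eta2)h\big)\le\tau_n\big((1+\tfrac\eta2)h\big)\le\tau_n(h)-c_\eta\le\delta-c_\eta+o(1).$$
Hence $H_F(n')\le(1+\frac\eta2)H_F(n)$, and likewise for $G$.

Let $n<n'$ be large consecutive witnesses, say with $H_G$ smaller at $n$ and $H_F$ smaller at $n'$.
Then
$$H_F(n')<\frac{H_G(n')}{1+\eta}\le\frac{1+\eta/2}{1+\eta}H_G(n)\le e^{-\eta/4}H_G(n).$$
So $\min\{H_F,H_G\}$ falls by a factor $e^{-\eta/4}$ at each crossover, while remaining $\Omega(N^{-\kappa})$.
This gives $K_\eta^\delta(N)\le(4\kappa/\eta)\log N+O(1)$.

\medskip\noindent\textbf{Lower bound.}
Let $P(s)=\cos(\omega s)$ with $\omega>0$, and write $\kappa/(\kappa-i\omega)=\nu e^{i\varphi}$ with $\nu>0$.
Note that $\nu\le1$ and $\omega\nu\le1$.
By~\eqref{eq:mode},
\begin{equation}\label{eq:hpleft}
n^\kappa\rho_{F_{\pm P}}\Big(q-\frac{\sigma z}{\sqrt n}\Big)=\frac23c_1z^{2\kappa}\Big(1\pm\frac\nu2\cos\big(\omega\log(2n/z^2)+\varphi\big)\Big).
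\end{equation}
Choose $z_-,z_+>0$ with $\Pr[X>z_-]+\Pr[X>z_+]=\delta$ and $\frac23c_1z_-^{2\kappa}=c_1z_+^{2\kappa}$, and call this common value $y$.
Let $n$ run through the integer parts of the real solutions of $\omega\log(2n/z_-^2)+\varphi\in2\pi\mathbb Z$, tending to infinity.
Applying (ii) with $z_-$ and any number larger than $z_+$ gives
$$\limsup n^\kappa H_{F_{-P}}(n)\le y.$$

For $F_P$, replace $z_-$ by $z_-e^{-\nu/20}$.
This moves the argument of the cosine by at most $1/10$, so for large $n$ the value in~\eqref{eq:hpleft} is at least $y(1-\nu/10)(1+0.49\nu)\ge y(1+\nu/4)$.
It also increases $\Pr[X>z_-]$ by at least $c\nu$.
We can therefore replace $z_+$ by $z_+e^{c'\nu}$, with a constant $c'\in(0,1/4]$ independent of $\omega$, and keep the total probability above $\delta$.
Now (i) gives
$$\liminf n^\kappa H_{F_P}(n)\ge y(1+c'\nu).$$

Along the solutions with phase in $\pi+2\pi\mathbb Z$, the roles of $P$ and $-P$ are exchanged.
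Choose $\omega$ so that $c'\nu=2\eta$.
Then $\omega=\Theta(1/\eta)$, and $K_\eta^\delta(N)\ge\frac\omega\pi\log N-O(1)$.
\end{proof}

\section{Conclusion}

Ordered clustering curves imply the comparison in Theorem~\ref{thm:size}, and its exponent cannot be improved by any algorithm.
Crossovers of expected regret are limited by a different mechanism, the analytic dependence of SAA on the sample size, and distributions with a common clustering curve already reach these limits.

Theorem~\ref{thm:loc} treats one grid at a time, and we have not characterized the joint patterns over all sample sizes or the patterns for irrational $q$.
Our examples also oscillate or have structure at many scales.
It remains open which shape restrictions, satisfied by common demand models, make the clustering curve a provably reliable predictor.

\end{document}
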